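# A Square-Root Law for Learning Tradeoff Surfaces from Any Learner

Claude

*Autonomous unpublished manuscript*

This paper presents an optimal reduction from multi-objective to single-objective learning. Suppose that $k$ objectives are built from a class of losses that some algorithm learns with $O((d+\ln(1/\delta))/\epsilon^2)$ examples. We assume neither uniform convergence nor convexity, and the algorithm may be improper. First, we show that $\tilde O((d+\sqrt{dk})/\epsilon^2+k/\epsilon)$ examples suffice to match every point of the tradeoff surface at once, with a valid upper bound on every loss. Second, we show that for $k\le d/\epsilon^2$ this is optimal up to logarithmic factors, whereas estimating the losses from both sides takes $\tilde\Theta((d+k)/\epsilon^2)$ examples. In multi-task learning, these costs are divided among the tasks. Finally, we show that one unrestricted regularization objective makes uniform convergence necessary.

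# 1 Introduction

A single-objective learner returns one hypothesis. A multi-objective learner returns a set of compromises, and the user chooses among them after seeing the result. Its guarantee must therefore hold for all compromises simultaneously. Bagherjeiran [2] formulated this problem for multi-task learning and asked how the number of examples grows with the number of objectives. That work concluded that the growth is at most linear.

Its analysis, like later ones [9, 19], requires empirical losses to converge uniformly over the hypotheses. Many learnable problems lack this property [18], and some can be learned only by predicting outside the hypothesis class [10]. For such problems we can run a single-objective learner on a grid of objective weights. The grid has exponentially many points, so the union bound again gives a cost linear in the number of objectives. We show that the linear cost can be replaced by a square root.

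## 1.1 Goals

Our goal is to find the price of the whole tradeoff surface when all we know is the price of one objective. The answer should use the single-objective learner as a black box, and it should be sharp in both the complexity of that learner and the number of objectives.

## 1.2 Contributions

- **One-sided bounds.** Any learner of complexity $d$, proper or improper, yields a learner for the whole surface. Up to logarithmic factors, the first $d$ objectives are free, and for $d\le k\le d/\epsilon^2$ the sample grows by the factor $\sqrt{k/d}$. This is the main result.
- **Lower bounds.** This factor is necessary. For two-sided estimates the necessary factor is $k/d$.
- **Regularization.** If one objective may be an arbitrary function of the hypothesis, the best possible rate is the rate of uniform convergence.

## 1.3 Road Map

The rest of this section gives an example and the definitions. Section 2 states the results and then proves them. Section 3 discusses related work, and Section 4 concludes.

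## 1.4 Example

Suppose that $m$ clinics each need a predictor. The predictors share a component of complexity $d_0$, and each has its own component of complexity $d_1$, so that $d=d_0+md_1$. There are $k$ kinds of cost, and nobody has yet decided how to weigh them. Ignoring logarithms, the clinics can postpone that decision without extra data as long as $k\le d_0+md_1$. With a hundred times more objectives, they need about ten times more data to guarantee that no cost exceeds its reported value. They may need a hundred times more to know what the costs actually are.

## 1.5 Learning Framework

Examples $z\in\mathcal Z$ are drawn independently from an unknown distribution $P$. There is a benchmark class $H$ and a set $W\supseteq H$ of permitted outputs. The losses are $l_i(w,z)\in[0,1]$ for $i\in[k]$, and $L(w)$ is the vector with entries $L_i(w)=\mathrm E_P\,l_i(w,z)$.

The set $W$ is closed under mixtures, and the loss of a mixture is the average loss of its components. A learner is *proper* if it outputs only mixtures of members of $H$. All spaces are standard Borel and all maps are measurable.

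We write $Pf$ for the integral of $f$ under $P$, and $l(w)$ for the function $(i,z)\mapsto l_i(w,z)$. A *weight vector* $\lambda$ is a distribution on $[k]$. Its optimal value is $v(\lambda)=\inf_{h\in H}\lambda\cdot L(h)$.

### 1.5.1 Single Objective

A pair $(i,z)$ specifies one loss function on $W$, so a distribution on pairs is a single-objective problem.

(1.1) **Definition**: The problem has *complexity* $d\ge1$ if there is a map $A$ from finite sequences of pairs to $W$ with the following property. For every distribution $R$ on $[k]\times\mathcal Z$, every $s\ge1$ and every $\delta\in(0,1)$, a sample $S\sim R^s$ satisfies
$$R\,l(A(S))\le\inf_{h\in H}R\,l(h)+\sqrt{\frac ds}+\sqrt{\frac{2\ln(1/\delta)}s}$$
with probability at least $1-\delta$.

If all objectives draw their losses from one learnable class, then $d$ does not depend on $k$. The definition holds when that class has Rademacher complexity at most $c\sqrt{d/s}$ for a small constant $c$ [3]. It also holds when the class has an online learner with regret $\sqrt{ds}$, by online-to-batch conversion [8]. In particular, $[0,1]$-valued convex $G$-Lipschitz losses on a closed convex subset of the Euclidean unit ball have complexity $4G^2$ for $G\ge1$, in every dimension [22].

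### 1.5.2 Multiple Objectives

We follow [2] in distinguishing one-sided from two-sided guarantees. Vector inequalities are coordinatewise.

(1.2) **Definition**: A *one-sided $\epsilon$-solution* is a finite list of pairs $(w,U)\in W\times\mathbb R^k$ with two properties.

1. *Validity*: $L(w)\le U$ for every listed pair.
2. *Coverage*: for every $h\in H$, some convex combination of the listed vectors $U$ is at most $L(h)+\epsilon\mathbf 1$.

It is *two-sided* if also $U\le L(w)+\epsilon\mathbf 1$ for every listed pair.

Given any achievable target, a linear program then finds a mixture that meets it within $\epsilon$. For a proper learner, the reported region $\operatorname{conv}\{U\}+\mathbb R_+^k$ is within Hausdorff distance $\epsilon$, in the maximum norm, of the true region $\operatorname{conv}L(H)+\mathbb R^k_+$.

We compare regions because the undominated sets themselves cannot be estimated at any uniform rate. If two hypotheses have expected losses $(1/2,0)$ and $(p,1)$, the second is undominated exactly when $p<1/2$.

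### 1.5.3 Multiple Tasks

For fixed tasks $T_1,\dots,T_m$ and a hypothesis family $\mathbb H$, take $H=\bigcup_{\mathcal H\in\mathbb H}\mathcal H^m$. An example is $z=(t,x,y)$, with $t$ uniform and $(x,y)\sim T_t$. Its losses are those of the $t$th hypothesis on $(x,y)$. Then $L$ is the task-averaged loss vector of [2].

# 2 Theory

## 2.1 Sample Complexity Results

The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides a fixed power of $\ln((d+k+\ln(1/\delta))/\epsilon)$. We take $\epsilon,\delta\in(0,1/2]$.

### 2.1.1 Multiple Loss Functions

(2.1) **Theorem**: For every problem of complexity $d$, a one-sided $\epsilon$-solution can be learned with probability $1-\delta$ from
$$\tilde O\left(\frac{d+\sqrt{dk}+\ln(1/\delta)}{\epsilon^2}+\frac k\epsilon\right)$$
examples. Every listed predictor is a mixture of outputs of $A$.

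Proof: See Section 2.2.2.

When $k\le d/\epsilon^2$, the last term is absorbed by $\sqrt{dk}/\epsilon^2$. For comparison, the standard grid argument gives the following bound.

(2.2) **Proposition**: For every problem of complexity $d$, a two-sided $\epsilon$-solution can be learned with probability $1-\delta$ from $C(d+k\ln(1/\epsilon)+\ln(1/\delta))/\epsilon^2$ examples.

Proof: See Section 2.2.3.

Both bounds are sharp up to logarithmic factors in this range.

(2.3) **Theorem**: Let $d\ge4$, $\epsilon\le c$ and $k\le d/\epsilon^2$. There are problems of complexity $d$ for which success with probability $2/3$ under every $P$ requires

1. $c(d+\sqrt{dk})/\epsilon^2$ examples for a one-sided $\epsilon$-solution;
2. $c(d+k)/\epsilon^2$ examples for a two-sided $\epsilon$-solution.

Proof: See Section 2.2.4.

### 2.1.2 Multiple Tasks

(2.4) **Corollary**: Consider an $m$-task problem of complexity $d$, with parameters as in Theorem 2.3. A one-sided $\epsilon$-solution can be learned with probability $2/3$ from
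$$n=\tilde O\left(\frac{d+\sqrt{dk}}{m\epsilon^2}\right)+C\ln(2m)$$
examples per task. For a two-sided solution, replace $\sqrt{dk}$ by $k$. In both cases the first term is optimal in the worst case, up to logarithmic factors.

Proof: To simulate $N$ draws from $P$, repeatedly choose a uniform task and use its next example. The number $B$ used from one task satisfies $\mathrm E e^B\le e^{2N/m}$. Thus, with probability $0.9$, no task supplies more than $2N/m+\ln(10m)$ examples. Apply Theorem 2.1 or Proposition 2.2 with $\delta=0.1$. For the lower bounds, use identical tasks and singleton hypothesis spaces in Theorem 2.3. □

### 2.1.3 Regularization

The regularization framework of [2] balances one loss $l$ against a known, data-independent objective $\varphi:H\to[0,1]$. An arbitrary $\varphi$ need not belong to a learnable class together with $l$. Let
$$\mathfrak R_N=\sup_{z_1,\dots,z_N}\mathrm E_\sigma\sup_{h\in H}\frac1N\sum_j\sigma_j\,l(h,z_j)$$
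be the worst-case Rademacher complexity, where the $\sigma_j$ are independent uniform signs.

(2.5) **Theorem**: Fix $H$, $l$ and $N$, and consider proper learners that use $N$ examples and succeed with probability $2/3$ under every $P$.

1. For every $\varphi$, a two-sided solution with $\epsilon=C(\mathfrak R_N+N^{-1/2})$ can be learned.
2. For some $\varphi$, even one-sided solutions require $\epsilon\ge c\,\mathfrak R_N-CN^{-1/2}$.

Proof: See Section 2.2.5.

## 2.2 Proof of Theorems

### 2.2.1 Background

**Relative entropy.** We use the chain rule and the standard inequalities
$$\mathrm E_\rho f\le \mathrm{KL}(\rho\|\pi)+\ln\mathrm E_\pi e^f,\tag{2.6}$$
$$P\left(1-\sqrt{dQ/dP}\right)^2\le\mathrm{KL}(Q\|P),\qquad \mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.\tag{2.7}$$
Here $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.

**The base learner.** Fix $h\in H$ and let $S\sim R^s$. Put
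$$Y=\sqrt s\left(R\,l(A(S))-R\,l(h)-\sqrt{d/s}\right)_+.$$
Definition 1.1 gives $\Pr(Y>y)\le e^{-y^2/2}$, and hence
$$\mathrm E\,e^{Y^2/4}\le2.\tag{2.8}$$

**Online optimization.**

(2.9) **Theorem** [13]: Let $f_1,\dots,f_T$ be $\beta$-strongly concave functions on a compact interval, with derivatives bounded in absolute value by $G$. Online gradient ascent chooses each $u_t$ from $f_1,\dots,f_{t-1}$ so that
$$\sum_tf_t(u_t)\ge\max_u\sum_tf_t(u)-\frac{G^2}{2\beta}(1+\ln T).$$

**Weights.** In the upper bounds we may assume that $1/\epsilon$ is a power of two. Let $\Lambda$ be the set of weight vectors whose entries are multiples of $\epsilon/k$. Then $|\Lambda|\le(5/\epsilon)^k$, and every weight vector is within $\ell_1$ distance $\epsilon$ of $\Lambda$.

(2.10) **Lemma**: Suppose that the listed vectors lie in $[0,1]^k$ and that, for each $\lambda\in\Lambda$, one of them satisfies $\lambda\cdot U\le v(\lambda)+\xi$. Then coverage holds with error $\xi+2\epsilon$.

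Proof: Fix $h\in H$. By rounding to $\Lambda$, every weight vector $\lambda$ has a listed $U$ with $\lambda\cdot(U-L(h))\le\xi+2\epsilon$. The minimax theorem gives one convex combination that satisfies this for all $\lambda$. □

### 2.2.2 One-Sided Bounds

The proof has three parts. We first show that a mixture of runs of $A$ can imitate the loss *function* of any benchmark hypothesis, or else improve on its mean. This remains true on all but an exponentially small fraction of training samples. We then use coarse imitations to describe that loss function briefly. Finally, we use the short descriptions to certify losses on a second sample.

**Parameters.** Let $\Gamma=\{1,1/2,1/4,\dots,\epsilon\}$ and
$$D=d+k\ln\frac5\epsilon+\ln\frac2{\epsilon\delta},\qquad \tau=\ln\frac{eD}\epsilon,\qquad M=28\tau.$$
Then $|\Lambda||\Gamma|e^{-D}\le\delta/2$. Let $\eta$ be the smallest member of $\Gamma$ that is at least $\max\{\sqrt{d/D},\ \ln(1/\delta)/D\}$. Put
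$$T=\frac1\eta,\qquad s_\gamma=\left\lceil\frac{\eta^2D}{\gamma^2}\right\rceil\quad(\gamma\in\Gamma),\qquad N=\left\lceil\frac{C_1\tau^5\eta D}{\epsilon^2}\right\rceil,$$
where the constant $C_1\ge4$ is chosen last. We have
$$1\le d\le\eta^2D,\qquad s_\gamma T\le\frac{2\eta D}{\gamma^2}\le\frac N2,\qquad \frac DN\le\epsilon.\tag{2.11}$$
The learner draws a training sample and an independent validation sample, each of size $N$.

(2.12) **Definition**: A *plan* $\omega$ at scale $\gamma$ consists of an ordering of the training sample, together with an objective index and a keep-or-discard bit for each of the first $s_\gamma T$ positions. Divide these positions into $T$ consecutive blocks of length $s_\gamma$, and run $A$ on the kept pairs of each block. The predictor $w_\omega$ is the uniform mixture of the $T$ outputs.

The *prior* $\pi_{\lambda,\gamma}$ chooses the ordering uniformly, draws the indices from $\lambda$, and keeps each pair with probability $1/3$, all independently.

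#### Imitation

Conditioning on a rare symmetric event destroys independence. The next lemma shows that each block is still close to an independent sample, given the earlier blocks. It is a form of the conditioning argument in [5, 16].

(2.13) **Lemma**: Let $Z_1,\dots,Z_N$ be exchangeable, with relative entropy at most $D$ from $P^N$. Divide the first $sT\le N/2$ variables into $T$ blocks of length $s$. Let $Q_t$ be the conditional law of any one variable in block $t$, given the earlier blocks. Let $K_t$ be the expected relative entropy of the conditional law of the whole block from $Q_t^s$. Then
$$\mathrm E\,\mathrm{KL}(Q_t\|P)\le\frac{2D}N,\qquad \frac1T\sum_tK_t\le\frac D{T^2}.$$

Proof: Let $\nu_j$ be the law of $Z_j$ given $Z_1,\dots,Z_{j-1}$, and let $c_j=\mathrm E\,\mathrm{KL}(\nu_j\|P)$. The chain rule gives $\sum_jc_j\le D$.

For $j'\le j$, exchangeability shows that $\nu_{j'}$ is also the law of $Z_j$ given $Z_1,\dots,Z_{j'-1}$. Therefore $\mathrm E\,\mathrm{KL}(\nu_j\|\nu_{j'})=c_j-c_{j'}$. In particular $c_j$ is nondecreasing, so $c_j\le2D/N$ for $j\le N/2$. This is the first claim.

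If block $t$ begins at $j'$, the chain rule gives
$$K_t=\sum_{j=j'}^{j'+s-1}(c_j-c_{j'})\le s(c_{j'+s-1}-c_{j'}).$$
Summing over the blocks yields $\sum_tK_t\le sc_{sT}\le2sD/N\le D/T$. □

Write $\psi_\gamma(x)=\min\{\gamma x^2/\eta,\ |x|\}$.

(2.14) **Lemma**: Fix $\lambda\in\Lambda$, $h\in H$ and $\gamma\in\Gamma$. Put $R=\lambda\times P$ and $x_\omega=l(w_\omega)-l(h)$. With probability at least $1-e^{-D}$ over the training sample, some distribution $\rho$ on plans at scale $\gamma$ satisfies
$$\mathrm E_\rho Rx_\omega+\frac14\mathrm E_\rho R\,\psi_\gamma(x_\omega)+\frac\gamma{4D}\mathrm{KL}(\rho\|\pi_{\lambda,\gamma})\le M\gamma.$$

Proof: Let $F$ be the minimum of the left side over $\rho$. It is a symmetric function of the training sample, because the prior orders the sample uniformly. Suppose that $\Pr(F>M\gamma)>e^{-D}$, and condition on this event. The conditioned sample is exchangeable and has relative entropy at most $D$ from $P^N$. We will show that $\mathrm EF\le M\gamma$ under the conditioned law, which is a contradiction.

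*Construction.* Write $s=s_\gamma$ and $\kappa=\eta/\gamma$. Order the sample uniformly, which does not change its law, and draw the indices independently from $\lambda$. Let $Q_t$ be as in Lemma 2.13. Put
$$q_t=\frac{dQ_t}{dP},\qquad r_t=\min\{2,1/q_t\}.$$
Let $x_t$ be the loss function of the $t$th output minus $l(h)$, so that $x_\omega=T^{-1}\sum_tx_t$.

Separately for each pair $(i,z)$, apply Theorem 2.9 to the functions $u\mapsto ux_t(i,z)-\kappa u^2$ on the interval $|u|\le\frac12\min\{1,1/\kappa\}$. This gives functions $u_t(i,z)$ that depend only on the earlier blocks. In block $t$, keep each pair $(i,z)$ independently with probability
$$a_t(i,z)=\tfrac13\,(1+u_t(i,z))\,r_t(z)\in[0,1].$$
The factor $r_t$ corrects the bias caused by conditioning. The factor $1+u_t$ steers the outputs toward $l(h)$.

For each sample, these rules define a distribution $\rho$ on plans. Earlier indices and bits depend only on earlier examples and independent randomness. Hence each pair in block $t$ has law $\lambda\times Q_t$ given everything in the earlier blocks.

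For $q\ge0$ and $r=\min\{2,1/q\}$, checking the cases $q<1/2$ and $q\ge1/2$ gives
$$qr^2\le2,\qquad q(r-1)^2\le6(1-\sqrt q)^2,\qquad 0\le1-qr\le2(1-\sqrt q)^2.\tag{2.15}$$

*The relative entropy.* Only the bits are generated differently under $\rho$ and the prior. By (2.7),
$$\mathrm{kl}(a_t\|1/3)\le\tfrac12\big((1+u_t)r_t-1\big)^2\le(r_t-1)^2+u_t^2r_t^2.$$
Let $\bar u=T^{-1}\sum_t\mathrm E\,Ru_t^2$. Integrate under $\lambda\times Q_t$ and sum over the $sT$ positions. By (2.7), (2.15) and Lemma 2.13,
$$\mathrm E\,\mathrm{KL}(\rho\|\pi_{\lambda,\gamma})\le sT\left(\frac{12D}N+2\bar u\right).$$
By (2.11), this implies
$$\frac\gamma{4D}\mathrm E\,\mathrm{KL}(\rho\|\pi_{\lambda,\gamma})\le\frac32\gamma+\kappa\bar u.\tag{2.16}$$

*The individual runs.* Fix the earlier blocks. Put $\bar a=(\lambda\times Q_t)a_t$ and $y_t=(\lambda\times Q_t)(a_tx_t)$.

Suppose first that block $t$ has law $Q_t^s$. Given their number $s'$, the kept pairs are then independent, with density $a_t/\bar a$ relative to $\lambda\times Q_t$. If $s'\ge s\bar a/2$, then
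$$y_t\le\bar a\,\frac{\sqrt d+Y}{\sqrt{s'}}\le\sqrt{2/s}\,(\sqrt d+Y),$$
where $Y$ satisfies (2.8). The event $s'<s\bar a/2$ has probability at most $e^{-s\bar a/8}$ by the Chernoff bound, and $y_t\le\bar a\le1$ always. Consequently,
$$\mathrm E\exp\left\{\frac s8\left(y_t-\sqrt{2d/s}\right)_+^2\right\}\le3.$$

We return to the actual law of the block using (2.6). Indices and bits are generated from the examples by the same rule under both laws, so they add no relative entropy. Averaging over the earlier blocks and applying Jensen's inequality gives
$$\mathrm Ey_t\le\sqrt{2d/s}+\sqrt{8(K_t+\ln3)/s}.$$
The average of the $K_t$ is at most $\eta^2D$. Thus (2.11) gives $T^{-1}\sum_t\mathrm Ey_t\le6\gamma$.

Now $3y_t=R[(1+u_t)q_tr_tx_t]$. By (2.7) and (2.15), this differs from $R[(1+u_t)x_t]$ by at most $3\,\mathrm{KL}(Q_t\|P)$. Hence
$$\frac1T\sum_t\mathrm E\,R[(1+u_t)x_t]\le18\gamma+\frac{6D}N\le24\gamma.\tag{2.17}$$

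*Combining the runs.* For $|x|\le1$, the maximum of $ux-\kappa u^2$ on our interval is at least $\psi_\gamma(x)/4$. Theorem 2.9 applies with $\beta=2\kappa$ and $G=2$. Since $1/(\kappa T)=\gamma$, it gives, at every $(i,z)$,
$$\frac1T\sum_t(1+u_t)x_t\ge x_\omega+\frac14\psi_\gamma(x_\omega)+\frac\kappa T\sum_tu_t^2-\gamma(1+\ln T).$$
Integrate this inequality and use (2.16) and (2.17). The terms $\kappa\bar u$ cancel, leaving $\mathrm EF\le(27+\ln T)\gamma\le M\gamma$. □

#### Short Descriptions

Let $V_j=2^{-j}$ for $0\le j\le J$, where $V_J=\eta$. For each $j$ we construct a finite family $\mathcal N_j$ of functions $\mathcal Z\to[0,1]$ from the training sample alone.

Let $\alpha$ range over the numbers $1,1/2,1/4,\dots$ with $\alpha^2\ge V_j$. Note that $V_j/\alpha\in\Gamma$. An *$\alpha$-sketch* is a uniform mixture of $\lceil\tau/\alpha^2\rceil$ outputs of $A$. Each output is computed from at most $s_{V_j/\alpha}$ pairs, and each pair consists of an index and a training example.

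Choose an objective $i$ and one sketch $g_\alpha$ for each $\alpha$. For a given $z$, start with $[0,1]$ and intersect it successively with the intervals $l_i(g_\alpha,z)\pm2\alpha$, in decreasing order of $\alpha$. Let $\chi(z)$ be the least point of the last nonempty intersection. The family $\mathcal N_j$ consists of all functions $\chi$ obtained in this way. We also put $\mathcal N_{-1}=\{0\}$.

Each sketch uses at most $4\tau\eta^2D/V_j^2$ pairs, and there are $O(\tau)$ values of $\alpha$. Therefore
$$\ln|\mathcal N_j|\le C\tau^2\,\frac{\eta^2D}{V_j^2}\,\ln(kN+1).\tag{2.18}$$

(2.19) **Lemma**: Fix $\lambda$, $h$ and $\Delta\ge0$, with notation as in Lemma 2.14. Suppose that each scale $\gamma$ has a distribution $\rho_\gamma$ on plans with
$$\mathrm E_{\rho_\gamma}R\,\psi_\gamma(x_\omega)\le4(2M\gamma+\Delta).$$
Then for each $0\le j\le J$ there are $\chi_{j,1},\dots,\chi_{j,k}\in\mathcal N_j$ such that
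$$\sum_i\lambda_iP\big(l_i(h,\cdot)-\chi_{j,i}\big)^2\le C(\tau^2V_j+\Delta).$$

Proof: Fix $\alpha$ and let $\gamma=V_j/\alpha$. Since $V_j\ge\eta$, we have $\psi_\gamma(\alpha)=\alpha$. Markov's inequality gives
$$\mathrm E_{\rho_\gamma}R\{|x_\omega|>\alpha\}\le4(2M\gamma+\Delta)/\alpha.$$

Draw $\omega\sim\rho_\gamma$, and form $g_\alpha$ by sampling $\lceil\tau/\alpha^2\rceil$ of its $T$ runs with replacement. At each $(i,z)$, Hoeffding's inequality shows that $|l(g_\alpha)-l(w_\omega)|>\alpha$ with probability at most $2e^{-2\tau}\le V_j$. Hence some sketch satisfies
$$\alpha^2R\{|l(g_\alpha)-l(h)|>2\alpha\}\le(8M+1)V_j+4\alpha\Delta.$$

Build $\chi_{j,i}$ from these sketches, and fix $(i,z)$. If every interval contains $l_i(h,z)$, the error is at most four times the smallest $\alpha$, so its square is at most $64V_j$. Otherwise, let $\alpha$ be the largest value whose interval misses $l_i(h,z)$. Then $\alpha<1$, and both $l_i(h,z)$ and $\chi_{j,i}(z)$ lie in the interval for $2\alpha$. The error is then at most $8\alpha$. In both cases,
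$$\big(l_i(h,z)-\chi_{j,i}(z)\big)^2\le64V_j+64\sum_\alpha\alpha^2\,\mathbf 1\{|l_i(g_\alpha,z)-l_i(h,z)|>2\alpha\}.$$
Integrate under $R$. There are $O(\tau)$ terms and $\sum_\alpha\alpha\le2$, which gives the claim. □

#### Certificates

Let $\hat P$ be the empirical distribution of the validation sample. Put
$$\hat U_\theta(g)=\hat P(g+\theta g^2),\qquad \theta_j=\frac\epsilon{C_2\tau^2V_j},$$
where $C_2\ge2$ is a large constant, so that $\theta_j\le1/2$. For $\lambda\in\Lambda$, $\gamma\in\Gamma$ and a distribution $\rho$ on plans at scale $\gamma$, let $w_\rho$ be the corresponding mixture of the $w_\omega$. Define
$$U_i(\lambda,\gamma,\rho)=\min\left\{\sum_{j=0}^J\hat U_{\theta_j}(\chi_j-\chi_{j-1})+\mathrm E_\rho\hat U_{\theta_J}\big(l_i(w_\omega,\cdot)-\chi_J\big)\right\}+\frac{\mathrm{KL}(\rho\|\pi_{\lambda,\gamma})}{\theta_JN}+\epsilon.$$
The minimum is over all chains $\chi_j\in\mathcal N_j$.

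**The algorithm.** For each $\lambda\in\Lambda$, choose $(\gamma,\rho)$ to minimize $\lambda\cdot U(\lambda,\gamma,\rho)$. List $w_\rho$ with the vector $U(\lambda,\gamma,\rho)$, truncated above at 1.

The algorithm uses only $A$, the parameters and the two samples. The constructions involving $P$ and $h$ serve to show that its minimum is small.

(2.20) **Lemma**: If $C_1$ is large enough in terms of $C_2$, the following holds with probability at least $1-\delta/2$. For all $\lambda,\gamma,\rho,i$ and all chains,
$$0\le U_i(\lambda,\gamma,\rho)-L_i(w_\rho)\le4\sum_{j=0}^J\theta_jP(\chi_j-\chi_{j-1})^2+4\theta_J\mathrm E_\rho P\big(l_i(w_\omega,\cdot)-\chi_J\big)^2+\frac{2\,\mathrm{KL}(\rho\|\pi_{\lambda,\gamma})}{\theta_JN}+2\epsilon.$$

Proof: Fix the training sample. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for a fixed function $|g|\le1$ and $\theta\le1/2$, both variables
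$$X=\theta N\big(Pg-\hat U_\theta(g)\big)\quad\text{and}\quad X=\theta N\big(\hat U_\theta(g)-Pg-4\theta Pg^2\big)$$
satisfy $\mathrm Ee^X\le1$.

Let
$$\beta_j=C\tau^2\frac{\eta^2D}{V_j^2}\ln(kN+1)+\ln\frac1\delta.$$
By Markov's inequality, (2.18) and a union bound, the following hold for both variables with probability at least $1-\delta/2$.

- For every $j$, every $g\in\mathcal N_j-\mathcal N_{j-1}$ and $\theta=\theta_j$, we have $X\le\beta_j$.
- For all $\lambda,\gamma,i$ and $\chi\in\mathcal N_J$, with $g=l_i(w_\omega,\cdot)-\chi$ and $\theta=\theta_J$, we have $\ln\mathrm E_{\omega\sim\pi_{\lambda,\gamma}}e^X\le\beta_J$.

The second item has at most $ke^D|\mathcal N_J|$ cases, which $\beta_J$ covers because $V_J=\eta$. By (2.6), it implies $\mathrm E_\rho X\le\beta_J+\mathrm{KL}(\rho\|\pi_{\lambda,\gamma})$ for every $\rho$.

Divide each inequality by its $\theta N$ and add along a chain. The terms $Pg$ sum to $L_i(w_\rho)$. Since $\ln(1/\delta)\le\eta D$, the terms involving $\beta_j$ sum to at most
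$$2\sum_j\frac{\beta_j}{\theta_jN}\le\frac{CC_2\tau^4\eta D\ln(kN+1)}{\epsilon N}.$$
We have $\ln(kN+1)\le C\tau+\ln C_1$, so this is at most $\epsilon$ for large $C_1$. Both claims follow. □

#### Proof of Theorem 2.1

For each $\lambda\in\Lambda$, fix $h_\lambda\in H$ with $\lambda\cdot L(h_\lambda)\le v(\lambda)+\epsilon$. With probability at least $1-\delta$, the conclusion of Lemma 2.20 holds, and so does that of Lemma 2.14 for all $(\lambda,h_\lambda,\gamma)$. On this event the list is valid. It remains to prove coverage.

Fix $\lambda$ and $h=h_\lambda$. Let $\rho_\gamma$ be given by Lemma 2.14, and put
$$\mu_\gamma=\mathrm E_{\rho_\gamma}Rx_\omega,\qquad e_\gamma=M\gamma-\mu_\gamma\ge0.$$
That lemma gives
$$\mathrm E_{\rho_\gamma}R\,\psi_\gamma(x_\omega)\le4e_\gamma,\qquad\mathrm{KL}(\rho_\gamma\|\pi_{\lambda,\gamma})\le4De_\gamma/\gamma.\tag{2.21}$$

An improper learner may do much better than $h$, in which case $e_\gamma$ is large. We choose a scale at which this improvement pays for the larger certificate. Let $\gamma^*$ minimize $\mu_\gamma+M\gamma$, and put
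$$\Delta=2M\epsilon-\mu_{\gamma^*}-M\gamma^*,\qquad B=\Delta+M\gamma^*.$$
Comparison with $\gamma=\epsilon$ shows that $\Delta\ge0$. Minimality gives $e_\gamma\le2M\gamma+\Delta$ for every $\gamma$. In particular,
$$e_{\gamma^*}\le2B,\qquad\mu_{\gamma^*}=2M\epsilon-B.$$

Lemma 2.19 now supplies chains $\chi_{j,i}$. Use them in Lemma 2.20 with $(\gamma^*,\rho_{\gamma^*})$, and average over $i\sim\lambda$. The first link has square at most $1=V_0$. Bound each other squared difference by passing through $l(h)$. This gives
$$\lambda\cdot U\le v(\lambda)+3\epsilon+2M\epsilon-B+C\sum_j\theta_j(\tau^2V_j+\Delta)+C\theta_J\mathrm E_{\rho_{\gamma^*}}Rx_\omega^2+\frac{2\,\mathrm{KL}(\rho_{\gamma^*}\|\pi_{\lambda,\gamma^*})}{\theta_JN}.$$

We bound the last three terms using $\epsilon\le\min\{\eta,\gamma^*\}$, (2.21), and the inequality $x^2\le(1+\eta/\gamma)\psi_\gamma(x)$ for $|x|\le1$:
$$\sum_j\theta_j(\tau^2V_j+\Delta)\le C\tau\epsilon+\frac{2B}{C_2},$$
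$$\theta_J\mathrm E_{\rho_{\gamma^*}}Rx_\omega^2\le\frac{4e_{\gamma^*}}{C_2}\left(\frac\epsilon\eta+\frac\epsilon{\gamma^*}\right)\le\frac{16B}{C_2},$$
$$\frac{\mathrm{KL}(\rho_{\gamma^*}\|\pi_{\lambda,\gamma^*})}{\theta_JN}\le\frac{4C_2\tau^2\eta D\,e_{\gamma^*}}{\epsilon^2N}\le\frac{8C_2}{C_1}B.$$

Choose $C_2$ and then $C_1$ large enough that the positive multiples of $B$ total at most $B$. Then $\lambda\cdot U\le v(\lambda)+C\tau\epsilon$, and the algorithm's choice does at least as well. By Lemma 2.10, the list is a one-sided $C\tau\epsilon$-solution.

Finally, $\eta D\le2\max\{\epsilon D,\sqrt{dD},\ln(1/\delta)\}$. Substituting this into $N$ and decreasing $\epsilon$ by a logarithmic factor proves the theorem. □

### 2.2.3 Two-Sided Bounds

#### Proof of Proposition 2.2

Take $D$ as above and two samples of size $\lceil D/\epsilon^2\rceil$. For each $\lambda\in\Lambda$, attach independent indices from $\lambda$ to the first sample and run $A$ to obtain $w_\lambda$. By Definition 1.1, with probability at least $1-\delta/2$, every $w_\lambda$ satisfies $\lambda\cdot L(w_\lambda)\le v(\lambda)+3\epsilon$.

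By Hoeffding's inequality, the second sample estimates all $k|\Lambda|$ losses within $\epsilon$, except with probability $2k|\Lambda|e^{-2D}\le\delta/2$. Add $\epsilon$ to the estimates and truncate at 1. By Lemma 2.10, the result is a two-sided $7\epsilon$-solution. □

### 2.2.4 Lower Bounds

#### Proof of Theorem 2.3

Put $G=\sqrt d/2\ge1$. Both problems below have convex $G$-Lipschitz losses on a subset of the unit ball, so they have complexity $d$. In each, $W$ consists of the mixtures of $H$. From a one-sided solution, the listed pair minimizing $\lambda\cdot U$ gives a predictor with $\lambda\cdot L(w)\le v(\lambda)+\epsilon$. By convexity, the mean of that mixture satisfies the same bound.

**The term $d/\epsilon^2$.** This argument is standard. Let $q=\lfloor G^2\rfloor$ and $x\in[0,1]^q$, identified with $x/\sqrt q$ in the unit ball. Every objective is $|x_t-y|$ on the example $(t,y)$. Here $t$ is uniform on $[q]$, and $y$ is Bernoulli with mean $(1+10\epsilon\sigma_t)/2$ for unknown uniform signs $\sigma_t$. The excess loss is
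$$\frac{10\epsilon}q\sum_t\big|x_t-\mathbf 1\{\sigma_t=1\}\big|\le10\epsilon.$$

Changing one sign changes the law of $N$ examples by relative entropy at most $CN\epsilon^2/q$. If $N\le cq/\epsilon^2$, the total variation distance is at most $0.1$, so the expected excess is at least $4.5\epsilon$. Success with probability $2/3$ would make it at most $\epsilon+10\epsilon/3<4.5\epsilon$. This proves both parts when $k<25600d$.

**The construction for $k\ge25600d$.** We adapt the disjoint caps of Feldman [12]. Let
$$r=\lfloor k/25600\rfloor,\qquad p=\frac G{4\sqrt r},\qquad\zeta=20\epsilon.$$
Then $r\ge\max\{4,G^2\}$. Since $k\le d/\epsilon^2$, we also have $\zeta\le p\le1/4$.

At most $2^r16^{r/2}=8^r$ words of $[16]^r$ agree with a given word in more than half of the positions. Greedy selection therefore gives a code $\mathcal C\subset[16]^r$ of size $2^r$ whose words pairwise agree in at most half of the positions.

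Let $H$ consist of the nonnegative $r\times16$ matrices $x$ with row sums at most 1, identified with $x/\sqrt r$. For $\mathbf c\in\mathcal C$, put
$$\alpha_{\mathbf c}(x)=\frac1r\sum_{a=1}^r x_{a,\mathbf c_a},\qquad g_{\mathbf c}(x)=\big(\alpha_{\mathbf c}(x)-3/4\big)_+.$$
Distinct codewords satisfy $\alpha_{\mathbf c}+\alpha_{\mathbf c'}\le3/2$, so at most one $g_{\mathbf c}(x)$ is positive.

There are $16r$ data-independent objectives $p(1-x_{a,b})$. There is one data-dependent objective,
$$l_k(x,z)=\max_{\mathbf c}z_{\mathbf c}g_{\mathbf c}(x)=\sum_{\mathbf c}z_{\mathbf c}g_{\mathbf c}(x),\qquad z\in\{0,1\}^{\mathcal C}.$$
The remaining objectives are zero. The Lipschitz constants are at most $\max\{G/4,1\}\le G$.

The coordinates of $z$ will be independent. They will all have the same mean, except at one uniformly chosen word $\mathbf c^*$. Suppose that this exception contributes relative entropy $K$ per example. By Fano's inequality, identifying $\mathbf c^*$ with probability $2/3$ requires
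$$NK\ge(2r/3-1)\ln2\ge r/4.\tag{2.22}$$

**One-sided solutions.** Let the common mean be $p+\zeta$ and the exceptional mean be $p-\zeta$. By (2.7), $K\le8\zeta^2/p$. Let $\lambda^{\mathbf c}$ put weight $1/2$ on objective $k$ and weight $1/(2r)$ on each objective $(a,\mathbf c_a)$. Then
$$2\lambda^{\mathbf c}\cdot L(x)=p\big(1-\alpha_{\mathbf c}(x)\big)+\sum_{\mathbf c'}(\mathrm Ez_{\mathbf c'})\,g_{\mathbf c'}(x).$$

Write $x^{\mathbf c}$ for the indicator matrix of $\mathbf c$.

- If $\mathbf c\ne\mathbf c^*$, this expression equals $p/4$ at $\frac34x^{\mathbf c}$. It is at least $p/4+\zeta/8$ whenever $\alpha_{\mathbf c}\ge7/8$.
- If $\mathbf c=\mathbf c^*$, it equals $p/4-\zeta/4$ at $x^{\mathbf c}$. It is at least $p/4-\zeta/8$ whenever $\alpha_{\mathbf c}\le7/8$.

Since $\zeta/8>2\epsilon$, the word $\mathbf c^*$ is the only one whose $\epsilon$-optimal predictor has $\alpha_{\mathbf c}>7/8$. By (2.22), $N\ge rp/(32\zeta^2)\ge c\sqrt{dk}/\epsilon^2$.

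**Two-sided solutions.** Let the common mean be $1/2$ and the exceptional mean be $1/2+\zeta$, so that $K\le4\zeta^2$. Extend $\alpha_{\mathbf c}$ and $g_{\mathbf c}$ to mixtures by averaging.

Validity and coverage of $x^{\mathbf c}$ imply that some listed pair $(w,U)$ has $p(1-\alpha_{\mathbf c}(w))\le\epsilon$. Choose one for each $\mathbf c$. Then $\alpha_{\mathbf c}(w)\ge0.95$, so $g_{\mathbf c}(w)\ge0.2$ by Jensen's inequality. Since $\sum_{\mathbf c'}g_{\mathbf c'}\le1/4$, every other $g_{\mathbf c'}(w)$ is at most $0.05$.

The observable number $U_k-\frac12\sum_{\mathbf c'}g_{\mathbf c'}(w)$ lies between $\zeta g_{\mathbf c^*}(w)$ and $\zeta g_{\mathbf c^*}(w)+\epsilon$. It is therefore at least $4\epsilon$ when $\mathbf c=\mathbf c^*$, and at most $2\epsilon$ otherwise. By (2.22), $N\ge r/(16\zeta^2)\ge ck/\epsilon^2$. □

### 2.2.5 Regularization

#### Proof of Theorem 2.5

Part 1 is the usual uniform convergence argument [3, 19]. With probability $2/3$, all empirical losses are within $\xi=2\mathfrak R_N+CN^{-1/2}$ of their expectations. List hypotheses whose empirical loss vectors form a finite $\xi$-net, and add $\xi$ to those vectors.

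For part 2 we may assume that $N$ exceeds any fixed constant, since otherwise the claim is vacuous. Choose $N$ points that nearly attain $\mathfrak R_N$, and repeat each 200 times to obtain $z_1,\dots,z_{200N}$. Let $\bar l(h)$ be the average loss on these points, and take $\varphi=1-\bar l$.

For independent uniform signs, put $S(h)=\sum_j\sigma_jl(h,z_j)$. A sum of 200 signs has expected absolute value at least 10, by Khintchine's inequality. Applying Jensen's inequality to the magnitudes of these sums gives
$$\mathrm E\sup_hS(h)\ge10N\mathfrak R_N-1.$$

Let $P_\sigma$ draw $z_j$ uniformly from the $N_-$ positions with $\sigma_j=-1$. Then
$$P_\sigma l(h,\cdot)+\varphi(h)=1-\frac{S(h)-\bar l(h)\sum_j\sigma_j}{2N_-}.\tag{2.23}$$

We can simulate the learner's sample by drawing $8N$ uniform positions, revealing their signs, and keeping the first $N$ draws with a negative sign. This fails with probability $e^{-cN}$. Let $\hat w$ be the learner's predictor for equal weights. Given the revealed information, it is independent of the remaining signs.

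The unrevealed part of $S(\hat w)$ therefore has mean zero and variance at most $200N$. The revealed part is at most its supremum over $H$. That supremum has mean at most $8N\mathfrak R_N$, as is seen by splitting the revealed positions into eight groups and padding each to size $N$.

Both suprema have variance $O(N)$ given the drawn positions, because changing one sign changes them by at most 2. By Chebyshev's inequality, with probability $0.9$,
$$\sup_hS(h)-S(\hat w)-\Big|\sum_j\sigma_j\Big|\ge2N\mathfrak R_N-C\sqrt N.$$
With positive probability this event occurs while the simulation and the learner both succeed. The excess in (2.23) is then at most $2\epsilon$, and $N_-\le200N$. Hence $800N\epsilon\ge2N\mathfrak R_N-C\sqrt N$. □

## 2.3 Discussion

Ignore logarithms and suppose that $d\le k\le d/\epsilon^2$. Choosing the weights after seeing the data amounts to about $k$ bits of selection. Lemma 2.19 shows that the loss function of a benchmark hypothesis has a description of $d/V^2$ bits with squared error $V$, unless the learner improves on that hypothesis. Thus the part of the loss that needs all $k$ bits has variance only $\sqrt{d/k}$. Controlling it takes $k\sqrt{d/k}/\epsilon^2$ examples.

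This variance bound holds on average under the weights $\lambda$. An objective with small weight can still have large variance. A one-sided solution may give that objective a generous upper bound, but a two-sided solution must estimate it. This accounts for the two different exponents.

# 3 Related Work

## 3.1 Multi-Task and Multi-Objective Learning

Baxter [4] and Maurer [15] bound the number of examples per task for one objective, and Bagherjeiran [2] builds on them for vector losses. Cortes et al. [9] give bounds that hold over sets of weights. Súkeník and Lampert [19] cover the whole Pareto front, with a logarithmic dependence on $k$ when each objective converges uniformly. Wegel et al. [21] prove lower bounds for multi-objective binary classification and show when unlabeled data helps. Their upper bounds depend on the capacity of the hypothesis class. Theorem 2.1 depends only on the guarantee of one algorithm.

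## 3.2 Learning Without Uniform Convergence

Shalev-Shwartz et al. [18] separate learnability from uniform convergence. Feldman [12] and Carmon, Livni and Yehudayoff [7] determine, up to logarithms, the cost of empirical minimization in the convex case. Their separation of a rare nonlinear part from a well-behaved part of the loss influenced our argument. Theorem 2.5 is in the spirit of Vapnik's equivalence between strict consistency and one-sided uniform convergence [20], and its proof adapts the usual random-sign lower bound.

## 3.3 Methods

Extracting short descriptions from a learner by boosting is the method behind compression results such as [11]. Sampling a mixture to a given margin comes from Schapire et al. [17], and intersecting intervals across scales comes from Lepskii [14]. Lemma 2.13 follows correlation rounding [16] and information-theoretic de Finetti theorems [5]. Blanc and Valiant [6] use related ideas to make subsamples of corrupted data look independent. Our certificates combine PAC-Bayesian bounds with chaining, as in [1].

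The new steps are Lemmas 2.14 and 2.19 and their combination. They turn a guarantee on the mean loss into an approximation of the loss function at every scale, with failure probability exponentially small in $k$.

# 4 Conclusion

For $k\le d/\epsilon^2$, the worst-case cost of the whole tradeoff surface is $\tilde\Theta((d+\sqrt{dk})/\epsilon^2)$ with one-sided guarantees and $\tilde\Theta((d+k)/\epsilon^2)$ with two-sided guarantees. These results require only a single-objective learner, which may be improper.

## 4.1 Limitations

The algorithm searches exponentially large sets, and we have not optimized the logarithmic factors. The bounds are sharp over all problems of complexity $d$, but a particular problem may be much easier. For $k>d/\epsilon^2$ the upper bounds remain valid, and we do not claim that they are sharp there. The proof also uses the additive confidence term in Definition 1.1, and the outputs are mixtures.

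## 4.2 Future Work

The most useful next step would be an algorithm that serves any requested target with polynomially many calls to $A$, while keeping the guarantee over all targets. It would also be of interest to obtain the same bound from a learner that is accurate only with constant probability.

# Bibliography

[1] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Machine Learning Research*, 8, 2007.

[2] A. Bagherjeiran. *Multi-Objective Multi-Task Learning*. Dissertation, 2007.

[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Machine Learning Research*, 3, 2002.

[4] J. Baxter. A model of inductive bias learning. *J. Artificial Intelligence Research*, 12, 2000.

[5] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. In *Proc. ISIT*, 2024.

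[6] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *Proc. STOC*, 2025.

[7] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[8] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Information Theory*, 50, 2004.

[9] C. Cortes, M. Mohri, J. Gonzalvo, and D. Storcheus. Agnostic learning with multiple objectives. In *Proc. NeurIPS*, 2020.

[10] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proc. COLT*, 2014.

[11] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *Proc. NeurIPS*, 2016.

[12] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Proc. NeurIPS*, 2016.

[13] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

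[14] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

[15] A. Maurer. Bounds for linear multi-task learning. *J. Machine Learning Research*, 7, 2006.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[17] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *J. Machine Learning Research*, 11, 2010.

[19] P. Súkeník and C. H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.

[20] V. N. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 2nd edition, 2000.

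[21] T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, 2003.
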